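# Resilient control under denial-of-service of unrestricted frequency: An inverse-square law for the bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a feedback loop must be to withstand arbitrarily frequent denial-of-service (DoS) attacks that leave the channel available for a fraction $\rho$ of the time. The plant is a known, noise-free, controllable single-input linear system of order $n\ge2$, and no feedback acts during attacks. The regulation error must decay almost surely at a prescribed rate exceeding that of every open-loop mode. The least bandwidth, or high-gain parameter, that allows this is $\rho^{-2+o(1)}$ as $\rho\to0$, whatever the order of the plant. Under a frequency bound it is $\rho^{-1+o(1)}$. The lower bound holds for all causal controllers, including nonlinear and randomized ones. The exponent is attained by a randomized controller that observes past attacks and can be tuned to any positive reaction time of the jammer.

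**Index Terms.** Denial-of-Service Attack, Output Regulation, Randomized Control, Fundamental Limitations

## I. Introduction

In the model of De Persis and Tesi [2], a denial-of-service (DoS) attack is limited in two ways. On average it occupies at most a fraction $1/T$ of the time, and it is launched at most once every $\tau_D$ seconds. The first limit reflects the energy of the jammer. The second is harder to justify, because the same energy can be spent in shorter bursts.

Gao, Jiang and Chai [1] showed that every $T>1$ can be handled by a sufficiently fast loop, provided that $\tau_D$ is large. They bound the open-loop divergence rate by $\lambda^+$ and learn an optimal regulator with convergence rate $\lambda^-=2\lambda^+/(T-1)$. In terms of the *availability* $\rho=1-1/T$, this speed is of order $1/\rho$. In their simulation the regulator survives attacks far more frequent than their theorem permits. This raises the question of what replaces their design rule when nothing is assumed about the frequency.

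The difficulty is peaking. A fast loop temporarily creates large derivatives, and the jammer can cut the channel at that moment. Chitour and Sigalotti [3] proved that, at low availability, some controllable planar systems cannot be stabilized by any fixed gain. Colonius and Mazanti [4] obtained arbitrary almost sure decay rates, but for switching with a given probability law. Cetinkaya, Kikuchi, Hayakawa and Ishii [5] removed the frequency assumption by randomizing transmission times, for consensus of single integrators. The recent adaptive design of Sun, Ho and Lu [6] estimates the attack parameters online, but needs a finite frequency and a duration below a gain-dependent threshold. A predictor at the actuator [7] avoids the difficulty by acting during attacks, which the architecture of [1] excludes. None of these works determines how the necessary speed of the loop grows as $\rho\to0$.

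### Contributions

The results concern controllable single-input plants of order $n\ge2$ with an exact model and no noise. The speed of a controller is measured by its *bandwidth*, which for a high linear gain is comparable to the largest closed-loop pole.

First, we construct a randomized controller of bandwidth $O(\rho^{-2-\varepsilon})$, for any $\varepsilon>0$, that achieves a prescribed almost sure decay rate. It observes past attacks and needs no frequency bound. It tolerates a jammer who learns everything after a known positive delay. Although peaking worsens with $n$, the exponent does not depend on $n$.

Second, we show that every causal controller needs bandwidth at least $c\rho^{-2}$ when the prescribed rate exceeds that of every open-loop mode. This covers plain stabilization when all modes are unstable, and the attack can be fixed in advance. Dropping the frequency assumption therefore changes the exponent in the design rule from one to exactly two.

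Third, for the double integrator we remove $\varepsilon$ with a linear controller that does not detect attacks.

### Structure

Section II formulates the problem and gives a local normal form. Section III develops the controller and proves both bounds. Section IV treats the double integrator, and Section V concludes.

### Notations

The symbol $|\cdot|$ denotes the maximum norm of a vector, and $e_i$ is the $i$th unit vector. For $\Omega\ge1$ we write
$$\|x\|_\Omega=\max_i\Omega^{1-i}|x_i|$$
and use the same symbol for the induced matrix norm. A dyadic interval has the form $[i2^j,(i+1)2^j)$ with integers $i,j\ge0$.

## II. Problem Formulation and Preliminaries

### A. Linear Output Regulation

As in [1], consider
$$\dot x=Ax+Bu+Dv,\qquad e=Cx+Fv,\qquad \dot v=Sv,$$
with $x\in\mathbb R^n$, $n\ge2$ and $u\in\mathbb R$.

**Assumption 1.** The pair $(A,B)$ is controllable, and the regulator equations $XS=AX+BU+D$ and $CX+F=0$ have a solution.

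Let $\alpha(t)=0$ during attacks and $\alpha(t)=1$ otherwise. During an attack the actuator applies only the feedforward term $Uv$. At other times it adds a feedback term. From now on, $u$ denotes that feedback term and $x$ denotes the error $x-Xv$. Then
$$\dot x=Ax+\alpha(t)Bu, \tag{1}$$
and $x\to0$ implies $e\to0$. The matrices other than $A$ and $B$ play no further role, and their letters are reused. We work in companion coordinates:
$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=\textstyle\sum_i a_ix_i+\alpha u.$$

### B. DoS Attack Model and Resilient Control

We call $\int\alpha\,dt$ the *communication time*.

**Assumption 2 (DoS Duration).** The signal $\alpha$ is measurable, and for some $\kappa\ge0$,
$$\int_{t_a}^{t_b}\alpha\,dt\ge\rho(t_b-t_a)-\kappa\qquad\text{for all }t_b>t_a\ge0.$$

This is the duration assumption of [1] with $\rho=1-1/T\in(0,1)$.

A *controller* computes $u(t)$ from the past of $x$ and $\alpha$ and from private random draws. It may be nonlinear and time varying, and it may have memory. We only require the closed-loop solution to be well defined and to depend measurably and causally on the attack and the draws.

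**Definition 1.** A controller has *bandwidth* $\Omega\ge1$ if it always satisfies
$$|u(t)|\le\Omega^n\|x(t)\|_\Omega=\max_i\Omega^{n+1-i}|x_i(t)|. \tag{2}$$

This is the usual high-gain scaling, and (2) persists when $\Omega$ is increased. For large $\lambda$, a fixed gain with closed-loop poles of modulus at most $\lambda$ has bandwidth $2^n\lambda$. Conversely, a fixed gain of large bandwidth $\Omega$ has poles of modulus at most $2\Omega$.

**Definition 2.** A controller is *$(\rho,\gamma)$-resilient* if $e^{\gamma t}x(t)\to0$ almost surely, for every initial state and every fixed signal satisfying Assumption 2. The infimum of the bandwidths of such controllers is $\Omega^*(\rho,\gamma)$.

As in [1], one controller must work for every $\kappa$. Our design also handles a stronger adversary. A *jammer with latency $\Delta$* knows the plant, the initial state and the algorithm. It may randomize and may learn every draw of the controller, but a draw made at time $t$ cannot influence $\alpha$ before $t+\Delta$.

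### C. A Local Normal Form

On short intervals every plant is a time-varying chain of integrators. This is a matrix form of Pólya's factorization [8].

**Lemma 1.** There is $\omega_0\ge1$, depending only on $A$, such that the following hold for $\Omega\ge\omega_0$ and $0\le t\le1/\omega_0$.

1. $\|A\|_\Omega\le\Omega$.
2. $e^{At}=P(t)Q(t)$, with $P$ lower triangular, $Q$ unit upper triangular, and $\|P(t)^{\pm1}\|_\Omega\le1+\omega_0t$.
3. The vector $y=P^{-1}x$ satisfies $\dot y_i=g_iy_{i+1}$ for $i<n$ and $\dot y_n=g_n\alpha u$, where $\frac12\le g_i(t)\le2$.

*Proof.* Property 1 holds if $\omega_0\ge\sum|a_i|$. The triangular factorization exists and is smooth near $t=0$, with $P(0)=Q(0)=I$. Lower triangular matrices satisfy $\|\cdot\|_\Omega\le\|\cdot\|_1$, which gives property 2 for large $\omega_0$.

Differentiation gives $P^{-1}AP-P^{-1}\dot P=\dot QQ^{-1}$. The left side vanishes above the first superdiagonal, and the right side is strictly upper triangular. Hence only superdiagonal entries $g_1,\dots,g_{n-1}$ remain. Also $P^{-1}e_n=g_ne_n$. All $g_i(0)$ equal $1$, so property 3 holds after enlarging $\omega_0$. ∎

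In the time variable $\Omega t$, the quantities $z_i=\Omega^{1-i}y_i$ and $w=\Omega^{-n}u$ satisfy
$$\dot z_i=g_iz_{i+1}\quad(i<n),\qquad \dot z_n=g_n\alpha w. \tag{3}$$
The last $k$ equations form a closed system, called the *$k$-chain*.

## III. Main Results

The origin of the exponent is as follows. Suppose that the velocity of a point can be reset only at certain instants. Setting it to $-\lambda$ times the position multiplies the position by $1-\lambda\ell$, where $\ell$ is the unknown wait until the next instant. A random $\lambda$ makes progress once slightly more than $\sqrt N$ out of $N$ time slots are usable. With $\rho N$ usable slots, this happens at $N\approx\rho^{-2}$.

For order $n$, each velocity reset is itself a maneuver of order $n-1$ on a finer time scale. We show that $n$ suitable scales exist at only polylogarithmic extra cost. We then give a causal rule for starting maneuvers that no attack can interrupt often.

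### A. Randomized Controller Design Under DoS

Fix $\delta\in(0,1/12)$ with $1/\delta$ an integer. The first lemma uses the integral behind the classical $\cos\pi\rho$ theorem for entire functions [9].

**Lemma 2.** There are $b,\theta\in(0,1)$, depending only on $\delta$ and with $1/\theta$ an integer, with the following property. For every $R\ge1$ there is a random variable $\lambda\in(0,1/b]$ such that
$$\mathbb E|1-\lambda\ell|^\theta\le1-bR^{-1/2-\delta}\qquad\text{for all }\ell\in[\tfrac12,2R].$$

*Proof.* Put $\sigma=\frac12+\delta$. Then
$$\int_0^\infty\log|1-s|\,s^{-1-\sigma}ds=\frac\pi\sigma\cot\pi\sigma<0.$$
As $\theta\downarrow0$, the function $(|1-s|^\theta-1)/\theta$ decreases to $\log|1-s|$. Thus, for small $\theta$, the integral
$$I=\int_0^\infty(|1-s|^\theta-1)s^{-1-\sigma}ds$$
converges absolutely and is negative. Choose $b_0<\frac12$ so that the same integral over any interval containing $[2b_0,1/(2b_0)]$ is at most $I/2$.

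Give $\lambda$ the density $Z^{-1}\lambda^{-1-\sigma}$ on $[b_0/R,1/b_0]$. The normalizing constant satisfies $Z\le(R/b_0)^\sigma/\sigma$. Substituting $s=\lambda\ell$ gives
$$\mathbb E|1-\lambda\ell|^\theta-1\le\ell^\sigma I/(2Z).$$
The claim follows for a sufficiently small $b\le b_0$. ∎

Let $N=2^L$ with $L$ an integer, and let $R_{n+1}$ be the least power of two that is at least $L^2$. For $1\le k\le n$ define
$$
\begin{gathered}
R_k=R_{k+1}^{1/\delta},\qquad M_k=\lceil R_k^{1/2+2\delta}\rceil,\qquad H=R_1^{(n+1)/\theta},\\
d=\tfrac12+5\delta,\qquad G=2LH^{12},\qquad m=\lceil G^nN^d\rceil.
\end{gathered}\tag{4}
$$
The numbers $R_k$ and $H$ are powers of two bounded by a power of $L$, and $R_k^\delta\ge L^2$. Throughout, $N$ exceeds a constant depending only on $n$ and $\delta$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$, with constants depending only on $n,\delta,p$.

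The controller works in *blocks*. Within a block we use (3), with time measured from the start of the block. The $i$th *tick* is the first time at which the communication time reaches $i$. Ticks are at least one time unit apart. The block ends at the $m$th tick or at time $N$, whichever comes first, and later ticks are ignored. It is *full* if the $m$th tick precedes $N$.

A *scale vector* consists of powers of two $r_0\ge1,r_1,\dots,r_n=N$ satisfying
$$r_k\ge H^6R_kr_{k-1}\qquad(1\le k\le n). \tag{5}$$
There is at least one scale vector, and there are at most $L^n$. The *$k$-cells* are the dyadic subintervals of $[0,N)$ of length $r_k$. The *$k$-windows* are those of length $R_kr_{k-1}$. We define *richness* recursively:

- A $0$-cell is rich if it contains a tick.
- A $k$-window is rich if it contains at least $R_k^d$ rich $(k-1)$-cells.
- A $k$-cell is rich if it contains a rich $k$-window.

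The next lemma is a density statement about trees, in the spirit of Furstenberg and Weiss [10].

**Lemma 3.** If the block is full, then $[0,N)$ is a rich $n$-cell for some scale vector.

*Proof.* For a family $E$ of dyadic subintervals of common length $r$, put $\mathcal C(E)=\#E\,(r/N)^d$. Note that $\mathcal C(E)\le N/r$. The family $E_0$ of unit intervals containing ticks has $\mathcal C(E_0)\ge G^n$.

Suppose that $E_{k-1}$ has been constructed, with common length $r$ and $\mathcal C(E_{k-1})\ge G^{n-k+1}$. If $k\ge2$, suppose also that $r_0,\dots,r_{k-2}$ have been chosen, that $r=H^6R_{k-1}r_{k-2}$, and that each member of $E_{k-1}$ contains a rich $(k-1)$-window.

Write $R=R_k$, and let $J\le L$ be the largest integer with $rR^J\le N$. Call a dyadic interval *occupied* if it contains a member of $E_{k-1}$. Let $n_j$ count the occupied intervals of length $rR^j$. For $j<J$, let $W_j$ be the family of dyadic intervals of length $rR^{j+1}$ that contain at least $R^d$ of them. Then
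$$n_j\le R^dn_{j+1}+R\,\#W_j,\qquad n_J\le R.$$
Iterating and multiplying by $(r/N)^d$ gives
$$\mathcal C(E_{k-1})\le R+R\sum_{j<J}\mathcal C(W_j).$$
Since $2R\le G$ and $R\le H^6$, some $j$ satisfies
$$\mathcal C(W_j)\ge\frac{G^{n-k+1}}{2RL}\ge H^6G^{n-k}.$$

Put $r_{k-1}=rR^j$. The members of $W_j$ are then rich $k$-windows, of length at most $N/H^6$. Let $E_k$ consist of the dyadic intervals that are $H^6$ times longer and contain one of them. Then $\mathcal C(E_k)\ge G^{n-k}$, which continues the induction. The step $k=n$ proves the lemma. ∎

Richness depends on the future. To act causally, we let cells make *offers*. An offer announces, at a tick, that enough further ticks will follow. It is later *kept* or *broken*.

A $0$-cell makes an offer at its first tick, if it has one, and this offer is always kept.

Each $k$-window draws an independent *threshold* $j\in\{1,\dots,J_k\}$ with distribution function
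$$F_k(i)=(1-\beta_k)^{J_k-i}\quad(1\le i\le J_k),\qquad J_k=\lceil R_k^d\rceil,\quad\beta_k=R_k^{-1/2-4\delta}.$$
The window counts the offers of its $(k-1)$-cells and makes its own offer at the moment of the $j$th one. The *components* of its offer are the offers numbered $j,\dots,j+2M_k$. Its offer is kept if all these components occur within the window and are kept. Otherwise it is broken.

A $k$-cell adopts the first offer made by one of its $k$-windows, and makes no other.

The use of randomness to obtain reliable predictions of an adversarial sequence is in the spirit of Drucker [11].

**Lemma 4.** Fix the attack and the scale vector. Every rich cell makes an offer. Every $k$-cell with $k\ge1$, rich or not, satisfies
$$\mathbb P(\text{broken offer})\le R_k^{-\delta}\,\mathbb P(\text{offer})+\text{negligible}. \tag{6}$$

*Proof.* By induction, a rich $k$-window receives at least $J_k$ offers. This proves the first claim.

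We first prove (6) for a $k$-window, dropping the index $k$. Let $q$ be the number of offers it receives, which is independent of its threshold. Extend $F$ by $0$ below $1$ and by $1$ above $J$. Given $q$, the probability of an offer with missing components is
$$F(q)-F(q-2M)\le2M\beta F(q)+F(1).$$
Indeed, $F(\max\{1,q-2M\})\ge(1-2M\beta)F(q)$. The term $F(1)\le e^{1-R^\delta}$ is negligible.

Next consider broken components, which do not exist when $k=1$. For a $(k-1)$-cell $I$ of the window, let $D_I$ be the event that the number of earlier offers in the window lies in $[j-1,j+2M-1]$. This event is independent of the thresholds inside $I$. By induction and $R_{k-1}^{-\delta}=1/R$, the probability of a broken component is at most
$$\frac1R\sum_I\mathbb P(D_I)\,\mathbb P(I\text{ offers})+\text{negligible}.$$
The sum is the expected number of components that occur. It is therefore at most $(2M+1)\mathbb P(\text{offer})$. Since
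$$(2M+1)(\beta+1/R)\le10R^{-2\delta}\le R^{-\delta},$$
inequality (6) holds for windows.

The windows of a cell are independent. Multiply the inequality for each window by the probability that no earlier window of the cell has offered, and sum. There are at most $N$ terms, so (6) follows for the cell. ∎

We now attach a control action to each offer. Define a norm on the state of the $k$-chain by $\langle y\rangle=|y|$ for $k=1$, and by
$$\langle(y,\xi)\rangle=|y|+H^{-2}r_{k-1}\langle\xi\rangle,\qquad y\in\mathbb R,\quad\xi\in\mathbb R^{k-1},$$
for $k\ge2$. Then $\langle e_1\rangle=1$ and $|\cdot|\le\langle\cdot\rangle\le nN^{n-1}|\cdot|$.

For an offer of a $k$-cell, put $M=M_k$. Let $t_0<\dots<t_M$ be the times of its first, third, …, $(2M+1)$th components. The *$k$-maneuver* acts on the $k$-chain during $[t_0,t_M]$.

For $k=1$, it applies $w=-y$, where $y$ is the scalar state.

For $k\ge2$, write the state as $(y,\xi)$, and put $r=r_{k-1}$ and $Z_i=\langle(y,\xi)(t_i)\rangle$. At $t_i$, for $i<M$, take an independent *slope* $\lambda_i$ from Lemma 2 with $R=R_k$, and set
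$$p_i=\begin{cases}-\lambda_i\,y(t_i)/r,&|y(t_i)|>Z_i/H,\\0,&\text{otherwise.}\end{cases} \tag{7}$$
The vector $\zeta=\xi-p_ie_1$ also obeys the equations of the $(k-1)$-chain. Apply to $\zeta$ the $(k-1)$-maneuver of the component made at $t_i$. Then apply $w=0$ until $t_{i+1}$.

**Lemma 5.** Fix the attack, the scale vector and the thresholds, and suppose that $[0,N)$ makes an offer that is kept. With probability at least $1-2/R_1$ over the slopes, its $n$-maneuver satisfies, for every initial state and all $t\in[t_0,t_M]$,
$$|z(t)|\le H^2\langle z(t_0)\rangle,\qquad |w(t)|\le2^{n-1}|z(t)|,\qquad |z(t_M)|\le e^{-L^{3/2}}\langle z(t_0)\rangle. \tag{8}$$

*Proof.* Consider any $k$-maneuver with $k\ge2$ in the nested construction. Write $\dot y=g\xi_1$ and
$$\ell_i=\frac1r\int_{t_i}^{t_{i+1}}g\,dt,\qquad \Pi_j=\prod_{i<j}\Big(|1-\lambda_i\ell_i|+\frac3H\Big).$$
The times $t_i$ and $t_{i+1}$ lie in one $k$-window and are separated by a whole $(k-1)$-cell. Hence $\ell_i\in[\frac12,2R_k]$. These numbers do not depend on the slopes.

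By Lemma 2 and subadditivity of $s\mapsto s^\theta$, each factor of $\Pi_j$ has $\theta$th moment at most
$$1-bR_k^{-1/2-\delta}+(3/H)^\theta\le1-\tfrac b2R_k^{-1/2-\delta}.$$
Thus $\Pi_j^\theta$ is a nonnegative supermartingale, and $\mathbb E\Pi_M^\theta\le e^{-bL^2/2}$. By the maximal inequality and Markov's inequality,
$$\max_j\Pi_j\le H,\qquad \Pi_M\le e^{-L^{3/2}} \tag{9}$$
hold except with probability $H^{-\theta}$ plus a negligible term. There are at most $R_1^n$ maneuvers, and $H^{-\theta}=R_1^{-n-1}$. So (9) holds for all of them with probability at least $1-2/R_1$.

On this event we prove (8), with $k$ in place of $n$, by induction. For $k=1$, the interval contains at least $2M_1$ units of communication time. Hence $|y|$ is nonincreasing and contracts by a factor of at most $e^{-M_1}\le e^{-L^{3/2}}$.

Let $k\ge2$. We have $|p_i|\le Z_i/(br)$, and therefore $\langle\zeta(t_i)\rangle\le2H^2Z_i/r$. By induction, throughout the inner maneuver,
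$$|\zeta|,\ |\xi|\le3H^4Z_i/r\le Z_i.$$
By (5), the inner maneuver lasts at most $r/H^6$. Over its duration, therefore,
$$\int g|\zeta_1|\,dt,\quad\int g|\xi_1|\,dt\ \le\ \frac{6Z_i}{H^2}\le\frac{Z_i}{2H}. \tag{10}$$

If $p_i\ne0$, then (7) and (10) give $|y(t)|\ge|y(t_i)|/2\ge|p_i|$ during the inner maneuver. In either case of (7),
$$|w|\le2^{k-2}(|\xi|+|p_i|)\le2^{k-1}|(y,\xi)|.$$
This is the second inequality of (8).

At the end of the inner maneuver, $\zeta$ is a negligible multiple of $Z_i$. It remains so until $t_{i+1}$, because free motion within a block multiplies the norm by at most $(1+2N)^{n-1}$. Consequently,
$$|y(t_{i+1})-y(t_i)-r\ell_ip_i|\le Z_i/H,\qquad H^{-2}r\langle\xi(t_{i+1})\rangle\le Z_i/H.$$
By (7), $|y(t_i)+r\ell_ip_i|\le\max\{|1-\lambda_i\ell_i|,1/H\}Z_i$. Adding these bounds yields
$$Z_{i+1}\le\big(|1-\lambda_i\ell_i|+3/H\big)Z_i,$$
so $Z_j\le\Pi_jZ_0$. Finally, on $[t_i,t_{i+1}]$ we have $|(y,\xi)|\le(2+2R_k/b)Z_i\le HZ_i$. The remaining two inequalities of (8) now follow from (9). ∎

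**Algorithm 1: Randomized Multiscale Resilient Control**

1. Given $\rho$ and $\omega\ge\omega_0$, take the least sufficiently large $N=2^L$ with $m\le\rho N/2$. Set $\Omega=6L^nN\omega$.
2. Start a block and restart the coordinates (3). Draw a scale vector uniformly at random, then all thresholds and slopes.
3. Apply $w=0$ until the cell $[0,N)$ makes an offer or the block ends.
4. If an offer is made at $t_0$, run its $n$-maneuver. Abandon it if the offer is found to be broken, if $|z|\ge2H^2\langle z(t_0)\rangle$, or if the prescribed input has $|w|\ge2^n|z|$.
5. Apply $w=0$ for the rest of the block, and return to Step 2.

**Theorem 1.** Let Assumption 1 hold. For every $\varepsilon>0$ there are $\delta$ and $C=C(n,\varepsilon)$ such that, for all $\rho\in(0,1)$ and $\omega\ge\omega_0$, Algorithm 1 has bandwidth at most
$$C\omega\rho^{-2-\varepsilon}.$$
It achieves $e^{\omega t}x(t)\to0$ almost surely, for every initial state and every jammer with latency at least $1/\omega$ whose signals satisfy Assumption 2.

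*Proof.* A block lasts at most $N/\Omega<1/\omega$ in real time, so Lemma 1 applies. Step 4 ensures $|w|\le2^n|z|\le2^{n+1}\|x\|_\Omega$, so the controller has bandwidth $2^{n+1}\Omega$. By (4), $m\le N^{1/2+6\delta}/2$ for large $N$. Hence $N=O(\rho^{-2/(1-12\delta)})$, and a small $\delta$ gives the stated bandwidth.

If $x(0)=0$ there is nothing to prove. Otherwise $x$ never vanishes, by (2). For a block occupying the real interval $[s,s']$, put
$$X=\log\|x(s')\|_\omega-\log\|x(s)\|_\omega-\omega(s'-s).$$
Condition on the jammer's randomness and on the draws of earlier blocks. By the latency assumption, the attack in this block is then fixed and independent of the new draws. We have three bounds on $X$.

- If no offer is made, then $X\le0$, because $\|A\|_\omega\le\omega$.
- In every case $X\le5n\log N$. The two free motions contribute a factor of at most $(1+2N)^{n-1}$ each, and Step 4 contributes at most $2H^2nN^{n-1}$. Passing between $\|x\|_\omega$ and $|z|$ contributes at most $4(\Omega/\omega)^{n-1}\le4N^{2n-2}$.
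- If the offer is kept and (8) holds, the maneuver is not abandoned. Then $e^X\le N^{5n}e^{-L^{3/2}}\le N^{-2}$.

Let $p$ be the probability of an offer. Let $p'$ be the probability of an offer that is broken or for which (8) fails. Lemmas 4 and 5 give $p'\le3L^{-2}p+\text{negligible}$. Therefore
$$\mathbb EX\le\big(-2p+(5n+2)p'\big)\log N\le-p+\tfrac14L^{-n}. \tag{11}$$
In a full block, Lemmas 3 and 4 give $p\ge L^{-n}$.

Let $t$ be the real time at which some block ends. Each block contains at most $m$ units of scaled communication time. By Assumption 2, the number of completed blocks is at least
$$\Omega(\rho t-\kappa)/m\ge2\Omega t/N-O(1).$$
A block that is not full has scaled length $N$, so there are at most $\Omega t/N$ such blocks. Thus at least $\Omega t/N-O(1)$ blocks are full. By (11), the conditional means of the variables $X$ sum to at most
$$-\tfrac12L^{-n}\Omega t/N+O(1)=-3\omega t+O(1).$$

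The variables $X$ are uniformly bounded by (2), and there are at most $\Omega t$ of them. The strong law for bounded martingale differences gives
$$\log\|x(t)\|_\omega\le-2\omega t+o(t)$$
almost surely at the ends of blocks. The variation of $\log\|x\|_\omega$ within a block is bounded, which completes the proof. ∎

### B. A Lower Bound for Every Controller

The jammer will launch attacks at Poisson times, with random lengths $1/E$. For $\Lambda>0$ and $0<\varrho<1$, define
$$\nu(dE)=\frac1\pi\sqrt{\frac{\Lambda-E}{E-\varrho^2\Lambda}}\;dE,\qquad \varrho^2\Lambda<E<\Lambda.$$
This is an equilibrium measure in a linear external field [12]. It is chosen so that no slope gives the controller a substantial advantage.

**Lemma 6.** We have $\int\nu(dE)/E=1/\varrho-1$. For complex $\mu$ with $\operatorname{Re}\mu\le\Lambda$,
$$\psi(\mu):=\int\log|1-\mu/E|\,\nu(dE)-\operatorname{Re}\mu\ge-2\varrho\Lambda.$$

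*Proof.* Cauchy's formula around the support gives
$$\int\frac{\nu(dE)}{\mu-E}=1-\sqrt{\frac{\mu-\Lambda}{\mu-\varrho^2\Lambda}},$$
where the root tends to $1$ at infinity. Setting $\mu=0$ proves the first claim.

Since $\psi(\mu)\ge\psi(\operatorname{Re}\mu)$, it suffices to consider real $\mu$. There $\psi$ is continuous and $\psi(0)=0$. By the formula above, its derivative is $-\sqrt{(\Lambda-\mu)/(\varrho^2\Lambda-\mu)}$ to the left of the support, and zero inside the support. Its minimum on $(-\infty,\Lambda]$ is therefore
$$-\int_0^{\varrho^2\Lambda}\sqrt{\frac{\Lambda-\mu}{\varrho^2\Lambda-\mu}}\,d\mu\ge-2\varrho\Lambda.\qquad∎$$

**Lemma 7.** Let $\varrho^2\Omega\ge\omega_0$, $\Lambda=100\Omega$ and $V(x)=\log\|x\|_\Omega$. There is $C_0$, depending only on $A$, such that every nonzero trajectory satisfying (2) obeys, at almost every time,
$$\dot V+\int\big[V(e^{A/E}x)-V(x)\big]\nu(dE)\ge-C_0\varrho\Omega. \tag{12}$$

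*Proof.* We first record a factorization. Let $\mathcal F$ be the finite-dimensional space of entire functions spanned by the entries of $e^{A\ell}$. There is $D=D(A)$ such that every $f\in\mathcal F$ with $f(0)=1$ satisfies, on the disc $|\ell|\le1$,
$$f(\ell)=e^{h(\ell)}\prod_k(1-\mu_k\ell),\qquad h(0)=0,\quad|h'|\le D. \tag{13}$$
Here there are at most $D$ factors, and the points $1/\mu_k$ are zeros of $f$.

To see this, take $f_0$ on the unit sphere of $\mathcal F$. Choose a circle about $0$, of radius between $2$ and $3$, on which $f_0$ has no zero. For $f$ near $f_0$, the quotient $f'/f$ is uniformly bounded on this circle, and so is the number of zeros $\ell_k$ inside it. Moreover,
$$\frac{f'(\ell)}{f(\ell)}-\sum_k\frac1{\ell-\ell_k}=\frac1{2\pi i}\oint\frac{f'(s)}{f(s)}\frac{ds}{s-\ell}$$
is uniformly bounded for $|\ell|\le1$. Compactness of the sphere and invariance under scaling of $f$ prove (13).

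Now let the index $i$ attain the maximum in $\|x\|_\Omega$. At almost every time, $\dot V=\dot x_i/x_i$. All attack lengths satisfy $1/E\le1/\omega_0\le1$.

Suppose that $i<n$, and put $f(\ell)=(e^{A\ell}x)_i/x_i$. Then
$$f'(0)=\dot V,\qquad V(e^{A\ell}x)-V(x)\ge\log|f(\ell)|.$$
Since $|f(\ell)-1|\le e^{\Omega|\ell|}-1$, the factors in (13) have $|\mu_k|\le\Omega/\log2<\Lambda$. By Lemma 6, the left side of (12) is at least
$$\sum_k\psi(\mu_k)-D/\varrho\ge-201D\varrho\Omega.$$

Suppose that $i=n$. Then $\dot V\ge-2\Omega$. In Lemma 1 we have $Q_{nn}=1$ and $Q_{n-1,n}(\ell)=\int_0^\ell g_{n-1}\,dt\ge\ell/2$. Hence
$$V(e^{A\ell}x)-V(x)\ge\log\max\{1,\Omega\ell/2-1\}-\omega_0\ell.$$
The logarithm exceeds $1$ when $\ell\ge8/\Omega$. So the left side of (12) is at least
$$-2\Omega+\nu\{E\le\Omega/8\}-\omega_0/\varrho.$$
If $\varrho\le1/100$, then
$$\nu\{E\le\Omega/8\}\ge\frac{2\Omega}\pi\sqrt{99\Big(\frac18-\frac1{100}\Big)}>2\Omega.$$
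Otherwise $2\Omega\le200\varrho\Omega$. Since $\omega_0/\varrho\le\varrho\Omega$, inequality (12) follows in both cases. ∎

**Theorem 2.** Let Assumption 1 hold with $n\ge2$. Let $\gamma_0\ge0$ be such that all eigenvalues of $A+\gamma_0I$ have positive real part. There is $c=c(A,\gamma_0)>0$ with the following property.

Let $\gamma\ge\gamma_0$ and $\rho\in(0,1)$, and take any controller of bandwidth
$$\Omega\le c(1+\gamma)\rho^{-2}.$$
For every $x(0)\ne0$ there is a fixed signal satisfying Assumption 2, with finitely many attacks in each bounded interval, for which $e^{\gamma t}|x(t)|\to\infty$ almost surely.

*Proof.* Let $a>0$ be the least real part of an eigenvalue of $A+\gamma I$. Choose $K>4$ such that $K\ge16C_0\omega_0(1+\gamma)/a$ for all $\gamma\ge\gamma_0$. Put $c=1/(4\omega_0K^2)$.

If $K\rho\ge1$, the hypothesis gives $\gamma\ge3\omega_0\Omega$. By (2) and Lemma 1, no trajectory decays faster than the rate $2\omega_0\Omega$. The conclusion then holds without any attack.

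Now let $\varrho=K\rho<1$. By enlarging the bandwidth we may assume $\Omega=\omega_0(1+\gamma)/\varrho^2$. Then Lemma 7 applies, and
$$C_0\varrho\Omega\le a/(16\rho). \tag{14}$$

We construct a random attack, independent of the controller's draws, from independent rounds. Each round has two phases and depends on a large number $S\ge1$.

The first phase contains $S$ units of communication time. On the communication clock $s\in[0,S]$, take a Poisson point process of intensity $ds\,\nu(dE)$. Each point inserts an attack of length $1/E$, until the inserted attacks total at least $S/(4\rho)$. After this cap is reached, no further attacks are inserted. The second phase is a single attack of length $S/(4\rho)$.

A round lasts at most $S+S/(2\rho)+1\le S/\rho$. Thus every realization satisfies Assumption 2 with $\kappa=2S/\rho$.

Without the cap, the inserted attacks would have mean total length $S(1/\varrho-1)<S/(K\rho)$. Since $K>4$, the probability of reaching the cap tends to zero as $S\to\infty$.

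Condition on the past at the start of a round. By causality, the state just before a Poisson point is predictable on the communication clock. The compensation formula therefore shows that, until the cap, $V$ has drift given by the left side of (12). Afterwards $\dot V\ge-2\Omega$. The expected change of $V$ in the first phase is thus at least
$$-C_0\varrho\Omega S-o(S).$$

For the second phase, $\|e^{-(A+\gamma I)t}\|_\Omega\le C_1e^{-at/2}$, with $C_1$ independent of $S$. So $V+\gamma t$ increases there by at least $aS/(8\rho)-\log C_1$. By (14) and $\gamma\ge0$, its expected increase over the whole round is at least
$$aS/(16\rho)-o(S),$$
uniformly in the past. Fix $S$ so that this is positive.

Rounds have bounded length, and $|\dot V|\le2\Omega$ at almost all times. The martingale strong law gives $V+\gamma t\to\infty$ almost surely. By Fubini's theorem, almost every realization of the attack is a fixed signal with the required property. ∎

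Taking $\omega=\omega_0(1+\gamma)$ in Theorem 1 gives the inverse-square law.

**Corollary 1.** Under the assumptions on $(A,B)$ and $\gamma_0$ in Theorem 2, for all $\gamma\ge\gamma_0$, $\rho\in(0,1)$ and $\varepsilon>0$,
$$c\,(1+\gamma)\rho^{-2}\ \le\ \Omega^*(\rho,\gamma)\ \le\ C(n,\varepsilon)\,\omega_0(1+\gamma)\rho^{-2-\varepsilon}.$$
In particular,
$$\lim_{\rho\to0}\frac{\log\Omega^*(\rho,\gamma)}{\log(1/\rho)}=2.$$

**Remark 1.** Under a frequency bound with fixed $\tau_D>0$, the same limit equals $1$. The upper bound follows from the standard polynomial overshoot estimate, as in [13]. Place all poles at $-\lambda$, with $\lambda\ge\omega_0$. In the norm $\|\cdot\|_\lambda$, a communication interval of length $t$ contributes a factor of at most $C_ne^{-\lambda t/2}$. An attack of length $t$ contributes at most $\lambda^{n-1}e^{\omega_0t}$. The decay rate is thus at least
$$\rho\lambda/2-\omega_0-\log(C_n\lambda^{n-1})/\tau_D,$$
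so $\lambda=O(\rho^{-1}\log(1/\rho))$ suffices.

Conversely, consider one attack of length $(1-\rho)S$ in each long period $S$. It raises $V+\gamma t$ by at least $a(1-\rho)S/2-O(1)$, while communication lowers it by $O(\Omega\rho S)$. So bandwidth of order $1/\rho$ is necessary.

**Remark 2.** Theorem 2 applies however the controller was obtained, and in particular to learned controllers. Theorem 1 uses the exact model and gives almost sure convergence, not a deterministic bound on transients. Its constant is very large, so Algorithm 1 identifies the exponent and is not a practical tuning.

## IV. Example

If the actuator lag and the time headway are neglected, the cruise control model of [1] reduces to the double integrator
$$\dot x_1=x_2,\qquad\dot x_2=\alpha u.$$
For this plant a simple controller is optimal up to a constant factor.

Fix $\beta\ge\frac12$ and $\Delta>0$, and put $\chi=\rho/3$ and $\sigma=\chi\beta$. Every $\Delta$ seconds, draw $\varphi$ from the centered Cauchy law of scale $\sigma$, conditioned on $|\varphi|\le\beta$. Apply
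$$u=-\varphi^2x_1-\beta x_2. \tag{15}$$
This controller has bandwidth $2\beta$ and does not observe the attacks. Its analysis treats the gain as a complex variable, in the spirit of Herman's method for Lyapunov exponents [14].

**Proposition 1.** For the double integrator and every jammer with latency $\Delta$ satisfying Assumption 2, the controller (15) achieves
$$\limsup_{t\to\infty}\frac{\log|x(t)|}t\le\frac3\Delta-\frac{\rho^2\beta}9\qquad\text{almost surely}.$$
Consequently, there is an absolute constant $c>0$ such that
$$c\gamma\rho^{-2}\le\Omega^*(\rho,\gamma)\le18\gamma\rho^{-2}\qquad\text{for all }\gamma\ge1.$$

*Proof.* Fix the attack on one period $[0,\Delta]$, and let $\tau$ be its communication time. For complex $s$, solve
$$\dot y=\chi sp,\qquad\dot p=\alpha(sy/\chi-\beta p),\qquad y(0)=p(0)=1.$$
The function $F(s)=(y(\Delta)+p(\Delta))/2$ is entire. For $\operatorname{Re}s\ge0$, the quantity $q=\operatorname{Re}(y\bar p)$ satisfies
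$$\dot q=(\operatorname{Re}s)\big(\chi|p|^2+\alpha|y|^2/\chi\big)-\alpha\beta q\ge\alpha(2\operatorname{Re}s-\beta)q.$$
Since $|F|^2\ge q(\Delta)$, the function
$$h(s)=\log|F(s)|-(\operatorname{Re}s-\beta/2)\tau$$
is nonnegative and harmonic in the right half-plane, and continuous on its closure. Such a function dominates the Poisson integral of its boundary values. Hence $\mathbb E\,h(i\varphi)\le h(\sigma)$ for the unconditioned Cauchy law.

At $s=\sigma$ we have $\dot p=\alpha\beta(y-p)$, so $0<p\le y\le e^{\chi\sigma t}$. Also $\pi_0:=\mathbb P(|\varphi|>\beta)\le2\sigma/(\pi\beta)$. Using $h\ge0$, we obtain
$$\mathbb E\big[\log|F(i\varphi)|\,;\,|\varphi|\le\beta\big]\le\chi\sigma\Delta-\sigma\tau+\frac{\pi_0\beta\tau}2\le\frac\sigma3(\rho\Delta-2\tau).$$

For $s=i\varphi$, the pair $(y,i\chi\varphi p)$ solves the closed-loop equation. In the coordinates $(x_1,x_2/(\chi\varphi))$, the real transition matrix therefore has squared Frobenius norm $|y|^2+|p|^2\le4|F|^2$. Passing to the fixed coordinates $(x_1,x_2/(\chi\sigma))$ adds at most $|\log(|\varphi|/\sigma)|$ to the logarithm of the norm. The unconditioned mean of this term is at most $4/\pi$.

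Since $\log2+4/(\pi(1-\pi_0))<3$, the expected logarithmic growth in one period is at most
$$\frac{\sigma(\rho\Delta-2\tau)}{3(1-\pi_0)}+3.$$
Sum over periods, and apply Assumption 2 and the martingale strong law. This proves the decay rate.

Against fixed signals, $\Delta$ can be arbitrarily large, which gives the upper bound on $\Omega^*$. The lower bound is Theorem 2 with $\gamma_0=1$. ∎

## V. Conclusion

For known, noise-free, controllable single-input plants of order at least two, and decay rates exceeding those of all open-loop modes, almost sure resilience to DoS of unrestricted frequency costs bandwidth $(1-1/T)^{-2+o(1)}$. A Poisson jammer shows that no causal controller has a smaller exponent, and a randomized multiscale controller attains it in every dimension. It remains open whether the factor $\rho^{-\varepsilon}$ can be removed for $n\ge3$, and how accurate a learned model must be to preserve the exponent.

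## References

[1] W. Gao, Z.-P. Jiang, and T. Chai, "Resilient control under denial-of-service and uncertainty: An adaptive dynamic programming approach," arXiv:2411.06689, 2024.

[2] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] Y. Chitour and M. Sigalotti, "On the stabilization of persistently excited linear systems," *SIAM J. Control Optim.*, vol. 48, 2010.

[4] F. Colonius and G. Mazanti, "Decay rates for stabilization of linear continuous-time systems with random switching," *Math. Control Relat. Fields*, vol. 9, 2019.

[5] A. Cetinkaya, K. Kikuchi, T. Hayakawa, and H. Ishii, "Randomized transmission protocols for protection against jamming attacks in multi-agent consensus," *Automatica*, vol. 117, 2020.

[6] Y. Sun, D. W. C. Ho, and J. Lu, "An adaptive learning control strategy based on observed DoS attack data," arXiv:2612.07209, 2026.

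[7] S. Feng and P. Tesi, "Resilient control under denial-of-service: Robust design," *Automatica*, vol. 79, 2017.

[8] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Trans. Amer. Math. Soc.*, vol. 24, 1922.

[9] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[10] H. Furstenberg and B. Weiss, "Markov processes and Ramsey theory for trees," *Combin. Probab. Comput.*, vol. 12, 2003.

[11] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, vol. 5, 2013.

[12] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[13] D. Cheng, L. Guo, Y. Lin, and Y. Wang, "A note on overshoot estimation in pole placements," *J. Control Theory Appl.*, vol. 2, 2004.

[14] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, 1983.
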